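# Excess Volatility from Vanishing Decision Noise in the On-Line Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the volatility of the on-line minority game, with two strategies per trader and random external information, is determined by that information. The diffusion generated by decision noise vanishes with the noise, which suggests that in this limit the information explains everything. We prove that, for typical strategies and every $\alpha>0$, it leaves a finite fraction of the time-averaged volatility unexplained. The bound is uniform in the noise strength down to $N^{-1/2+\gamma}$ (additive noise) or $N^{-1+\gamma}$ (multiplicative noise), for any fixed $\gamma>0$. It holds at long times for all initial conditions, and on every fixed time interval, however short and early, if a finite fraction of the initial scores is bounded. For the opening rounds of a game with zero initial scores and multiplicative noise we calculate the unexplained fraction exactly; as the noise vanishes it tends to the positive root $0.2102$ of $\cos\pi u=1-u$. Approximations in which the information acts as a score-independent force miss the effect.

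## 1. Introduction

In the minority game (MG) [1], $N$ traders repeatedly choose between buying and selling, and those who end up in the smaller group win. Each trader converts a piece of public information into a bid using one of a few fixed strategies, and keeps a score of how well these would have done. When the information is drawn at random from $\alpha N$ possible values [2] the game is a Markov process. Its main observable is the volatility, the mean square of the total bid.

Decision noise was added in [3], so that a trader occasionally departs from the best-scoring strategy. Several continuous-time descriptions followed, deterministic [4] and diffusive [5, 6]. Coolen and Heimel [7] then derived closed dynamical equations directly from the master equation; see also [8]. They also split the diffusion matrix of the scores into a part due to the random information and a part due to the decision noise. The second part vanishes with the noise. In a footnote they remarked that at finite noise the two sources cannot be separated perfectly.

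This raises a question which, to our knowledge, has not been asked. Suppose an observer knows all strategies, the initial scores, and the entire sequence of information. Without decision noise this observer can calculate every bid. *How much of the volatility can the observer explain when the decision noise is very weak?*

In this paper we show that the unexplained part does not vanish with the noise. We work with the microscopic game itself, with two strategies per trader, typical quenched disorder, large $N$, and noise no weaker than the powers of $N$ in (3) and (4) below. More specifically:

(i) If a finite fraction of the initial scores is bounded, the unexplained volatility integrated over any fixed time interval is bounded below, independently of the noise strength (Theorem 1). There is no waiting time that grows as the noise is reduced.

(ii) For all initial scores and every $\alpha>0$, a finite fraction of the long-time average of the volatility is unexplained (Theorem 2). One may take $t\to\infty$ before $N\to\infty$.

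(iii) For zero initial scores and multiplicative noise, before any information has been repeated, the fraction can be calculated. Taking in turn $N\to\infty$, many rounds, and zero noise gives $0.2102$ (Theorem 3).

The mechanism is easy to describe heuristically. Run two copies of the market on the same information. If their scores differ by a typical amount $\sqrt v$, a fraction of order $\sqrt v$ of the traders use different strategies in the two copies. The bids then differ, and this increases $v$ at a rate of order $\sqrt v$. The equation $\dot v\propto\sqrt v$ has a solution that leaves zero at once.

The work lies in proving that enough traders sit at the decision threshold, and that they carry their share of the difference. Both statements are needed on scales close to $N^{-1/2}$, at arbitrarily late times, and in the possible presence of very large bids.

## 2. Definitions

### 2.1 The Minority Game with Decision Noise

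Let $p=\lfloor\alpha N\rfloor$. Trader $i$ has two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$, whose entries are independent uniform signs. We write $R_1,R_2$ for the corresponding $N\times p$ matrices, and put $\xi=\frac12(R_1-R_2)$ and $\zeta_i^\mu=(\xi_i^\mu)^2-\frac12$. For $m\in[-1,1]^N$ define
$$A^\mu(m)=\frac1{\sqrt N}\sum_i\Big[\tfrac12(R_{i1}^\mu+R_{i2}^\mu)+\xi_i^\mu m_i\Big],\qquad x_\mu(m)=\frac{A^\mu(m)}{\sqrt N}\in[-1,1].\tag{1}$$
If $s\in\{-1,1\}^N$ lists the strategies in use, then $A^\mu(s)$ is the total bid upon information $\mu$.

As in [7], time is made continuous by the procedure of [9]. Each $\mu$ has an independent Poisson clock of rate one, and when it rings the scores change by
$$q_i\to q_i-\xi_i^\mu x_\mu(s).\tag{2}$$
We have removed the learning rate $\tilde\eta$ of [7] by measuring scores in units of $\tilde\eta$ and time in units of $\tilde\eta/2$. A unit of time thus contains $p$ rounds on average.

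At time zero and after each round, the decisions $s_i$ are redrawn using independent variables $z_i$ with a fixed symmetric law $P$ of unit variance. Put $\operatorname{sgn}0=1$ and fix $\gamma\in(0,\frac12)$. We call the noise *admissible* if it has one of the following forms:
$$\text{additive:}\qquad s_i=\operatorname{sgn}(q_i+Tz_i),\qquad T\ge N^{-1/2+\gamma};\tag{3}$$
$$\text{multiplicative:}\qquad s_i=\operatorname{sgn}(q_i)\operatorname{sgn}(1+Tz_i),\qquad 1-\lambda\ge N^{-1+\gamma}.\tag{4}$$
Here $\lambda=\mathbb E\operatorname{sgn}(1+Tz)$. Under (4) it suffices that about $N^\gamma$ of the $N$ traders make a mistake in each round.

### 2.2 The Unexplained Volatility

Until Section 8, the symbols $\mathbb E$ and $\mathbb P$ refer to the information and the decision noise, with strategies and initial scores fixed. Let $\mathcal I$ be the history of all clocks. The volatility and its unexplained part are
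$$\sigma^2(t)=\frac1p\sum_\mu\mathbb E\,A^\mu(s(t))^2,\qquad U(t)=\frac1p\sum_\mu\mathbb E\operatorname{Var}\big[A^\mu(s(t))\,\big|\,\mathcal I\big].$$
Thus $U$ is the least mean square error available to our observer. Without decision noise $U=0$.

Let $(q',s')$ be a second copy of the game with the same strategies and clocks, but independent decision noise. Write
$$\Delta=q-q',\qquad x=x(s),\qquad y=x(s)-x(s').$$
If both copies start from the same scores, then
$$U(t)=\frac N{2p}\,\mathbb E|y(t)|^2.\tag{5}$$
In Sections 4–6 we allow different initial scores, so that we can restart the pair at any time.

We use three fractions of the population:

- $D$, the fraction with $s_i\ne s_i'$;
- $D_0$, the fraction with $\operatorname{sgn}q_i\ne\operatorname{sgn}q_i'$;
- $f$, the fraction with $s_i\ne\operatorname{sgn}q_i$, i.e. those making a mistake.

Given $q(t)$ and $q'(t)$, all decisions at time $t$ are independent, and each is a mistake with probability at most $\frac12$. The conditional probability of $s_i\ne s_i'$ is therefore at least that of a mistake by $i$. It is at least $\frac12$ if the two scores have different signs. In particular,
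$$\mathbb Ef\le\mathbb ED.\tag{6}$$

### 2.3 Conventions

We put
$$a=\gamma/10,\qquad K_*=N^{1/2-a},\qquad K_1=N^{1/2-2a}.$$
All statements are for sufficiently large $N$. The positive constants $c,C$, and the threshold on $N$, may depend on $\alpha,\gamma,P$ and on parameters fixed in the statement at hand. They never depend on $T$, the strategies or the initial scores. A term is *negligible* if it is $O(1/N)$. Fourier transforms are $\hat\varphi(k)=\int\varphi(u)e^{-iku}du$.

## 3. Properties of the Disorder

All we need from the disorder is collected in one lemma. We write $Z_{SV}$ for the submatrix of $Z$ with rows $S$ and columns $V$. Let $m^*$ minimize $|A(m)|^2$ over $[-1,1]^N$, and put $A^*=A(m^*)$ and $x^*=x(m^*)$.

**Lemma 1.** *With probability tending to one, the strategies have the following properties.*

*(a) For $Z\in\{R_1,R_2,\xi,\zeta\}$ and all $S,V$,*
$$\|Z_{SV}\|^2\le CN\big(\sqrt{|S|/N}+\sqrt{|V|/N}\big).$$

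*(b) For all $s,s'$ and all $|k|,|\kappa|\le K_*$ such that $\Lambda^2:=k^2+\kappa^2D\ge1$, at least $p/2$ values of $\mu$ satisfy*
$$c\Lambda/\sqrt N\le|kx_\mu+\kappa y_\mu|\le1.$$

*(c) For all $s\in\{-1,1\}^N$ one has $|x(s)|^2\ge|x^*|^2+c$.*

We call such strategies *typical*, and assume them throughout Sections 4–7. Part (a), and part (b) with $(k,\kappa)=(1,0)$ and $(0,K_*)$, give
$$c\le|x|^2\le C,\qquad c(D-K_*^{-2})\le|y|^2\le CD.\tag{7}$$

### 3.1 Proof of (a) and (b)

The entries of $Z$ are independent, centred and bounded. Hence $\|Z_{SV}\|\le C(\sqrt{|S|}+\sqrt{|V|}+u)$ with probability at least $1-2e^{-u^2}$ [10, Theorem 4.4.5]. Take $u^2=3\sqrt{N|S|}+3\sqrt{p|V|}$. Since $\binom Nn\le e^{2\sqrt{Nn}}$, a union bound proves (a).

For (b), fix $s,s',k,\kappa$ with $\Lambda\ge\frac12$. The variables $\sqrt N(kx_\mu+\kappa y_\mu)/\Lambda$ are independent for different $\mu$. Each is a sum of independent signs with weights $O(N^{-a})$, and has variance
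$$\Lambda^{-2}\big[k^2(1-D)+((k+\kappa)^2+\kappa^2)D\big]\in[\tfrac13,3].$$
By the Berry–Esseen theorem, for any $\epsilon>0$ there is $c>0$ such that its modulus lies outside $[2c,1/c]$ with probability at most $\epsilon$. The probability that this happens for more than half of the $\mu$ is at most $2^p\epsilon^{p/2}$, which is below $8^{-N}$ for small $\epsilon$.

Take a union bound over the $4^N$ pairs $(s,s')$ and over a grid of mesh $1/N$ in $(k,\kappa)$. Moving to a neighbouring grid point changes $kx_\mu+\kappa y_\mu$ and $\Lambda$ by $O(1/N)$. Since also $\Lambda/\sqrt N\to0$ uniformly, (b) follows. ∎

### 3.2 Proof of (c)

Let $m^{(\mu)}$ minimize $\sum_{\nu\ne\mu}A^\nu(m)^2$, chosen independently of column $\mu$. Comparing the two minimization problems gives $|A^\mu(m^*)|\le|A^\mu(m^{(\mu)})|$. By Hoeffding's inequality we may therefore assume that all components of $A^*$ are at most $\log N$ in modulus. By (7) we may also assume $c_0\sqrt N\le|A(s)|\le C\sqrt N$ for all $s$.

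Suppose that $|A(s)|^2\le|A^*|^2+\epsilon^2N$ for some $s$ and a small $\epsilon$. By convexity $A^*\cdot(A(m)-A^*)\ge0$ for all $m$ in the cube, so $|A(s)-A^*|\le\epsilon\sqrt N$. Let $\tilde A$ be $A(s)$ with its components clipped at $\pm\log N$. It lies within $\epsilon\sqrt N$ of both $A(s)$ and $A^*$. Consequently $|\tilde A|\ge c_0\sqrt N/2$, and
$$\tilde A\cdot(A(s)-A(m))\le C\epsilon N\qquad\text{for all }m\in[-1,1]^N.$$

Put $e=\tilde A/|\tilde A|$. Let $u_i$ be the strategy that trader $i$ uses under $s$, and $v_i$ the other one. Choose the $m$ that switches exactly those traders with $e\cdot u_i>e\cdot v_i$. This gives
$$\sum_i(e\cdot u_i-e\cdot v_i)_+\le C\epsilon N.$$
Also $\sum_ie\cdot u_i=\sqrt N\,e\cdot A(s)\ge c_0N/2$, while $\sum_i(e\cdot u_i)^2\le CN$ by (a). So for a constant $M$ independent of $\epsilon$, the numbers $X_i=\min(e\cdot u_i,M)$ and $Y_i=e\cdot v_i$ satisfy
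$$\sum_iX_i\ge c_0N/4,\qquad\sum_i(X_i-Y_i)_+\le C\epsilon N.\tag{8}$$

We now bound the probability that (8) and $|\tilde A|\ge c_0\sqrt N/2$ hold for a fixed $s$. Condition on the $u_i$. This fixes $e$ and the $X_i$. The $Y_i$ are then independent, and their distribution function is uniformly within $o(1)$ of that of a standard Gaussian $Y$, because $\max_\mu|e_\mu|=O(N^{-1/2}\log N)$.

The function $\Gamma(X)=\mathbb Ee^{-\theta(X-Y)_+}$ is decreasing. It is log-concave, being a convolution of log-concave functions. Fix $\theta$ so large that $\Gamma(c_0/4)<\frac12$. Since $\Gamma(X_i)\ge\Gamma(M)>0$, the exponential Markov inequality bounds the conditional probability by
$$e^{C\theta\epsilon N+o(N)}\prod_i\Gamma(X_i)\le e^{C\theta\epsilon N+o(N)}\,\Gamma(c_0/4)^N.$$
For small $\epsilon$ this is $o(2^{-N})$. A union bound over $s$ finishes the proof. ∎

## 4. The Joint Distribution of the Scores

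For use in Section 6, we allow a slightly more general process in this section. Clock $\mu$ may have a state-dependent rate $r_\mu\in[0,1]$, provided that at all times $r_\mu=1$ for at least $3p/4$ values of $\mu$. The game itself has $r_\mu=1$ for all $\mu$. We write $\mathcal L$ for the generator, and fix $\tau\in(0,1]$.

By Lemma 1(a) and (7), the drift of $q$ has squared norm at most $CN$, and its total variance rate is at most $CN$. Hence
$$N^{-1}\mathbb E|q(t+h)-q(t)|^2\le C(h+h^2),\tag{9}$$
and the same holds for $q'$.

### 4.1 Evolution of the Characteristic Function

For deterministic complex weights with $|w_i|\le1$, and $|k|,|\kappa|\le K_*$, define
$$F(k,\kappa)=\frac1N\sum_iu_i,\qquad u_i=w_ie^{ikq_i+i\kappa\Delta_i}.$$
Put
$$\omega_\mu=kx_\mu+\kappa y_\mu,\qquad g_\mu=\sin^2(\omega_\mu/2),\qquad\psi=\sum_\mu r_\mu g_\mu.$$
By Lemma 1(b),
$$\psi\ge c(k^2+\kappa^2D)\quad\text{whenever }k^2+\kappa^2D\ge1.\tag{10}$$

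When clock $\mu$ rings, $u_i$ is multiplied by
$$e^{-i\xi_i^\mu\omega_\mu}=1-g_\mu-2g_\mu\zeta_i^\mu-i\xi_i^\mu\sin\omega_\mu.$$
Thus $F$ becomes $(1-g_\mu)F+e_\mu$, where
$$e_\mu=-\frac1N\sum_iu_i\big(2g_\mu\zeta_i^\mu+i\xi_i^\mu\sin\omega_\mu\big).$$
Since $4g_\mu^2+\sin^2\omega_\mu=4g_\mu$, we have
$$|e_\mu|^2\le4g_\mu o_\mu,\qquad o_\mu:=\Big|\frac1N\sum_iu_i\zeta_i^\mu\Big|^2+\Big|\frac1N\sum_iu_i\xi_i^\mu\Big|^2.$$
Lemma 1(a) gives $\sum_\mu o_\mu\le C$. By convexity, $|(1-g_\mu)F+e_\mu|^2\le(1-g_\mu)|F|^2+4o_\mu$. Summing over $\mu$ yields
$$\mathcal L|F|^2\le-\psi|F|^2+C.\tag{11}$$

As a first application, let
$$S_z=\{i:|q_i-z|\le1/K\},\qquad Q_K=\sup_z|S_z|/N.$$
For $w_i=1$, Esseen's concentration inequality states that $Q_K\le CK^{-1}\int_{-K}^K|F(k,0)|dk$. By (10) and (11), $\mathbb E|F_t(k,0)|^2\le Ck^{-2}$ for $t\ge\tau/2$ and $1\le|k|\le K_*$. Therefore
$$\mathbb EQ_K(t)\le CK^{-1}\log K\qquad(t\ge\tau/2,\ 2\le K\le K_*).\tag{12}$$

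### 4.2 An Integrable Bound

The decay $|k|^{-1}$ just fails to be integrable. We gain a power by averaging over $k$. Let
$$I_K=\{k:K/2\le|k|\le K\},\qquad\|F\|^2=K^{-1}\int_{I_K}|F|^2dk.$$

**Lemma 2.** *For $t\ge\tau$, $2\le K\le K_*$ and $|\kappa|\le K_*$,*
$$\mathbb E\int_{I_K}|F_t(k,\kappa)|\,dk\le CK^{-a}.$$

*Proof.* Expanding the square gives
$$|(1-g)F+e|^2-|F|^2\le-\tfrac12g|F|^2+2\operatorname{Re}(\bar Fe)+3|e|^2.$$
With $\mathcal R=\sum_\mu r_\mu e_\mu$ it follows that
$$\mathcal L|F|^2\le-\tfrac14\psi|F|^2+4|\mathcal R|^2/\psi+12\sum_\mu g_\mu o_\mu.\tag{13}$$
On $I_K$ we have $\psi\ge c\Lambda_K^2$, where $\Lambda_K^2=K^2+\kappa^2D$.

We use Gallagher's inequality [11]: for complex $c_i$,
$$\Big\|\sum_ic_ie^{ikq_i}\Big\|^2\le CK\int\Big|\sum_{i\in S_z}c_i\Big|^2dz.\tag{14}$$
This is Plancherel's identity for $z\mapsto\sum_{i\in S_z}c_i$, combined with $|2\sin(k/K)/k|\ge1/K$ for $|k|\le K$. By Cauchy–Schwarz, the right side of (14) is at most $CNQ_K|c|^2$.

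*The second term of (13).* Write $\mathcal R=N^{-1}\sum_iu_i(k)c_i(k)$, with
$$c_i(k)=-\sum_\mu r_\mu\big(2g_\mu\zeta_i^\mu+i\xi_i^\mu\sin\omega_\mu\big).$$
Lemma 1(a) and (7) give $|c(0)|^2\le CN\kappa^2D$ and $|\partial_kc|^2\le CN$. For $|k|\le K$,
$$|\mathcal R(k)|\le\Big|\frac1N\sum_iu_i(k)c_i(0)\Big|+\int_{-K}^K\Big|\frac1N\sum_iu_i(k)\,\partial_kc_i(k')\Big|dk'.$$
Minkowski's inequality and (14) now give $\|\mathcal R\|\le C\Lambda_K\sqrt{Q_K}$. The average of $|\mathcal R|^2/\psi$ over $I_K$ is thus at most $CQ_K$.

*The third term of (13).* On $I_K$ we have $g_\mu\le\min(1,K^2x_\mu^2+\kappa^2y_\mu^2)$. These bounds do not depend on $k$, lie in $[0,1]$, and sum to at most $CK_*^2$. So the average of $\sum_\mu g_\mu o_\mu$ is at most the largest average of $\sum_{\mu\in V}o_\mu$ over sets with $|V|\le CK_*^2$. By (14), Lemma 1(a) and $K\int|S_z|dz=2N$, this is at most
$$\max_V\frac{CK}{N^2}\int\big(\|\xi_{S_zV}\|^2+\|\zeta_{S_zV}\|^2\big)|S_z|\,dz\le C\big(\sqrt{Q_K}+N^{-a}\big).$$

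Together these estimates give
$$\mathcal L\|F\|^2\le-cK^2\|F\|^2+C\big(\sqrt{Q_K}+N^{-a}\big).$$
For $t\ge\tau/2$ the last term has mean at most $CK^{-2a}$, by (12) and $K\le\sqrt N$. Hence $\mathbb E\|F_t\|^2\le CK^{-2-2a}$ for $t\ge\tau$. Cauchy–Schwarz completes the proof. ∎

### 4.3 The Density at the Decision Threshold

Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and $\int\varphi=1$. For weights $W_i$ define
$$\rho_K[W]=\frac KN\sum_i\varphi(Kq_i)W_i,\qquad\check\rho_K[W]=\frac KN\sum_i\varphi(-Kq_i)W_i.$$
These are the weighted densities of traders just above and just below the threshold $q=0$, at resolution $1/K$. We abbreviate $\rho=\rho_{K_1}[1]$.

**Lemma 3.** *Let $t\ge\tau$, $1\le K\le K'\le K_1$ and $|\kappa|\le K_*$. For $W_i=w_ie^{i\kappa\Delta_i(t)}$, at time $t$,*
$$\mathbb E\big|\rho_K[W]-\rho_{K'}[W]\big|+\mathbb E\big|\rho_K[W]-\check\rho_K[W]\big|\le CK^{-a}.$$

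*Proof.* Let $\varphi_0$ be smooth and compactly supported, with integral zero. Then
$$\frac KN\sum_i\varphi_0(Kq_i)W_i=\frac1{2\pi}\int\hat\varphi_0(k/K)F(k,\kappa)\,dk,$$
and $|\hat\varphi_0(u)|\le C\min(|u|,1)$. The range $|k|\le2$ contributes $O(1/K)$. The range $|k|>K_*$ is negligible, because $\hat\varphi_0$ decays faster than any power and $K/K_*\le N^{-a}$. Cover the rest by dyadic blocks $I_J$. By Lemma 2 their expected contribution is at most
$$C\sum_J\min(1,J/K)J^{-a}\le CK^{-a}.$$

The choice $\varphi_0(u)=\varphi(u)-\varphi(-u)$ bounds the second term in the lemma. The choice $\varphi_0=(u\varphi)'$ bounds $\mathbb E|K\partial_K\rho_K[W]|$. Integrating with respect to $dK/K$ then bounds the first term. ∎

## 5. Growth of the Distance Between the Copies

We return to the game with unit rates. The next result says that the copies can be close only when there are few traders at the threshold.

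**Proposition 4.** *Fix $\tau\in(0,1]$ and $b\in(0,1)$. There is $c>0$ such that, for admissible noise, arbitrary initial scores $q(0),q'(0)$, and all $t\ge2\tau$,*
$$\mathbb P\big(\rho(t)\ge b,\ D(t)<c\big)\le b.$$

By the Markov property it suffices to treat $t=2\tau$. Put $\delta=a^2/20$ and consider the statement
$$H(K):\qquad\mathbb P\big(\rho(t)\ge K^{-\delta},\ D(t)<K^{-1-a}\big)\le K^{-\delta}\quad\text{for all }t\in[\tau+2K^{-a},2\tau].$$
We shall show that, for a large constant $K_0$,
$$H(K^{2-4a})\ \Longrightarrow\ H(K)\qquad(K_0\le K\le K_1).\tag{15}$$
Each use of (15) roughly takes the square root of the distance between the copies.

Fix such $K$ and $t$, and put
$$K'=K^{2-4a},\qquad h=K^{-a},\qquad L=K^{a/8}.$$
Below, $o(\cdot)$ refers to $K\to\infty$, uniformly in $N$. Note that $L^{-a}=K^{-a^2/8}=o(K^{-2\delta})$. We fix a smooth compactly supported $\chi$ with $1_{[-2,2]}\le\chi\le1$.

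### 5.1 Accumulated Disagreement

Let $u\in[t-h,t]$. Comparing $\rho$ with $\rho_L[1]$ at both times, by Lemma 3 and (9),
$$\mathbb E|\rho(t)-\rho(u)|\le C\big(L^{-a}+L^2\sqrt h\big)\le CL^{-a}.$$
Let $\mathcal G=\{\rho(t)\ge K^{-\delta}\}$. For large $K$ the time $u$ is covered by $H(K')$, and $K'^{-\delta}\le K^{-\delta}/2$. Hence
$$\mathbb P\big(\mathcal G,\ D(u)<K'^{-1-a}\big)\le CL^{-a}K^\delta+K'^{-\delta}=o(K^{-\delta}).$$
Integrate over $u$ and apply Markov's inequality. On $\mathcal G$, except with probability $o(K^{-\delta})$, we have $D(u)\ge K'^{-1-a}\ge K^{-2+2a}$ during at least half of the window. Thus
$$\mathbb P(\mathcal G\setminus\mathcal E)=o(K^{-\delta}),\qquad\mathcal E:=\Big\{\int_{t-h}^tD(u)\,du\ge\tfrac12K^{-2+a}\Big\}.\tag{16}$$

### 5.2 Few Threshold Traders Have a Small Score Difference

Take $w_i=1$, $|k|\le K_*$ and $K^{1-a/4}\le|\kappa|\le K_*$. By (10) we always have $\psi\ge c\kappa^2D-c$. So on $\mathcal E$,
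$$\int_{t-h}^t\psi\ge J:=\tfrac c2K^{a/2}-c.$$
Apply (11) to the process $|F_u|^2\exp\min\big(\int_{t-h}^u\psi-J,\,0\big)$. Its drift is at most $C$, so
$$\mathbb E\big[|F_t(k,\kappa)|^2;\mathcal E\big]\le e^{-J}+Ch\le Ch.$$
Fourier inversion in $k$ gives $\mathbb E\big[|\rho_L[e^{i\kappa\Delta}]|;\mathcal E\big]\le CL\sqrt h$ for these $\kappa$, the range $|k|>K_*$ being negligible. For every $\kappa$ we have the trivial bound $|\rho_L[e^{i\kappa\Delta}]|\le CL$.

Now write
$$\rho_K[\chi(K\Delta)]=\frac1{2\pi K}\int\hat\chi(\kappa/K)\,\rho_K[e^{i\kappa\Delta}]\,d\kappa.$$
The measure $K^{-1}|\hat\chi(\kappa/K)|d\kappa$ has bounded mass, of which $O(K^{-a/4})$ lies in $|\kappa|\le K^{1-a/4}$. The range $|\kappa|>K_*$ is negligible. In the remaining range we replace $\rho_K$ by $\rho_L$, using Lemma 3. The result is
$$\mathbb E\big[\rho_K[\chi(K\Delta)];\mathcal E\big]\le C\big(L^{-a}+L\sqrt h+LK^{-a/4}\big)\le CL^{-a}.\tag{17}$$

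### 5.3 From Score Differences to Different Decisions

A trader with $0<q_i<1/K$ and $\Delta_i\ge1/K$ is counted in $D_0$. So is a trader with $-1/K<q_i<0$ and $\Delta_i\le-1/K$. We must therefore transfer the weight of negative $\Delta_i$ from one side of the threshold to the other.

Take a smooth $\vartheta$ with $1_{(-\infty,-2]}\le\vartheta\le1_{(-\infty,-1]}$, and put
$$W_i=\Theta_i(\Delta_i(t)),\qquad\Theta_i(v)=\vartheta(Kv)\,\chi\big((v-\Delta_i(0))/K\big).$$
Uniformly in $i$ we have $\|\Theta_i\|_1\le CK$, and $\|\Theta_i^{(n)}\|_1\le C_nK^{n-1}$ for $n\ge1$. Hence, for any fixed $n\ge2$,
$$|\hat\Theta_i(\kappa)|\le B(\kappa):=C_n\min\big(K,\ |\kappa|^{-1},\ K^{n-1}|\kappa|^{-n}\big).$$
Here $\int B\le C\log K$, and for large $n$ the range $|\kappa|>K_*$ contributes negligibly. Applying Lemma 3 with the deterministic weights $w_i=\hat\Theta_i(\kappa)/B(\kappa)$ and integrating over $\kappa$ gives
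$$\mathbb E\big|\rho_K[W]-\check\rho_K[W]\big|\le CK^{-a}\log K.\tag{18}$$

For every trader,
$$1\le1\{\Delta_i\ge1/K\}+\chi(K\Delta_i)+W_i+1\{|\Delta_i(t)-\Delta_i(0)|>K\}.$$
Apply $\rho_K$ to this inequality. By (9) the last term contributes $O(1/K)$ on average. By the opening remark of this subsection,
$$\rho_K[1\{\Delta\ge1/K\}]+\check\rho_K[W]\le CKD_0.$$
Combining these facts with (17), (18) and Lemma 3, we obtain
$$\rho(t)\le CKD_0(t)+Z,\qquad Z\ge0,\qquad\mathbb E[Z;\mathcal E]\le CL^{-a}.$$

By (16) and Markov's inequality, $D_0(t)\ge cK^{-1-\delta}$ on $\mathcal G$, except with probability $o(K^{-\delta})$. Given scores with this property, Chebyshev's inequality gives $D\ge D_0/4\ge K^{-1-a}$, except with probability $CK^{1+\delta}/N$. This too is $o(K^{-\delta})$, since $N\ge K^2$. We have proved (15).

### 5.4 Starting and Ending the Iteration

The lower bounds on the noise in (3) and (4) are used only here.

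For additive noise, $\rho\ge K_1^{-\delta}$ implies that at least $cNK_1^{-1-\delta}$ traders have $0<q_i<1/K_1\le T$. Each makes a mistake with probability at least $\mathbb P(z\le-1)$. This is positive, because $P$ is symmetric with unit variance. Chebyshev's inequality gives $H(K_1)$.

For multiplicative noise, every trader has $s_i\ne s_i'$ with conditional probability at least $\frac12N^{-1+10a}$. Since $N^{1-6a}\le K_1^{2-4a}\le N$, a Chernoff bound gives $H(K_1^{2-4a})$. Then (15) gives $H(K_1)$.

Enlarge $K_0$ so that $K_0^{-\delta}\le b$ and $2K_0^{-a}\le\tau$. Iterating (15) yields $H(K)$ for some $K\in[K_0,K_0^2]$. Proposition 4 follows, with $c=K_0^{-4}$. ∎

## 6. Occupation of the Decision Threshold

We next show that traders with bounded scores do reach the threshold. We have not excluded bids of order $\sqrt N$, which could carry traders across it in one jump. We remove such bids by a change of measure.

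**Proposition 5.** *Fix $\tau\in(0,1]$ and $b\in(0,1)$. There is $c>0$ such that, whenever at least $bN$ of the scores $q_i(0)$ lie in $[-1/b,1/b]$,*
$$\int_\tau^{2\tau}\mathbb E\big[\min(\rho,1)+f\big]\,dt\ge c.$$

*Proof.* Suppose instead that the integral tends to zero along a sequence of games with $N\to\infty$.

*Suppressing large bids.* Give clock $\mu$ the rate $r_\mu=\chi(x_\mu/\epsilon)$. By (7), at most $C\epsilon^{-2}$ rates differ from one at any time. The density of the new law with respect to the old one on $[0,2\tau]$ is therefore at most
$$\exp\int_0^{2\tau}\sum_\mu(1-r_\mu)\,dt\le e^{C/\epsilon^2}.$$
Let $\epsilon\to0$ so slowly that $C\epsilon^{-2}\le p/4$, and that the integral still tends to zero under the new law. We use this law for the rest of the proof. Section 4 applies to it, with constants independent of $\epsilon$.

*The limit process.* Choose a trader $I$ uniformly, independently of the dynamics. Decompose $q_I(t)=q_I(0)+B^N_t+M^N_t$ into drift and martingale, so that
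$$\dot B^N=-\sum_\mu\xi_I^\mu r_\mu x_\mu,\qquad\frac d{dt}\langle M^N\rangle=\frac12\sum_\mu r_\mu x_\mu^2+\sum_\mu\zeta_I^\mu r_\mu x_\mu^2.$$
By Lemma 1 and (7), $\mathbb E(\dot B^N)^2\le C$, and the first term of the variance rate lies in $[c,C]$. The second term is bounded and has mean square at most $C\epsilon^2$. The jumps of $M^N$ are $O(\epsilon)$.

The standard tightness and convergence theorems for martingales [12, Chapters VI and IX] therefore give a subsequential limit $X=X_0+B+M$. Here $X_0\in[-\infty,\infty]$ is finite with probability at least $b$. The process $M$ is a continuous martingale in the joint filtration, and
$$c\,dt\le d\langle M\rangle\le C\,dt,\qquad\mathbb E\int_0^{2\tau}\dot B^2\,dt<\infty.$$

*The limit has no zeros.* For fixed $K$ we have $\rho_K[1]\le CK$. Lemma 3 thus gives
$$\mathbb E\rho_K[1]\le CK^{-a}+CK\,\mathbb E\min(\rho,1).$$
In the limit, $\mathbb E\int_\tau^{2\tau}K\varphi(KX_t)\,dt\le CK^{-a}$. By Fatou's lemma,
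$$\liminf_{K\to\infty}\int_\tau^{2\tau}K\varphi(KX_t)\,dt=0\quad\text{almost surely}.\tag{19}$$

For a Brownian path, the corresponding integral over an open interval converges to the local time at zero accumulated there. This is positive whenever the interval contains a zero [13, Chapter VI]. Since $\int\dot B^2<\infty$, Girsanov's theorem and localization show that on $\{|X_0|<\infty\}$ the process $X$ has the almost sure path properties of Brownian motion, up to a bi-Lipschitz time change. So (19) implies that $X$ has no zero in $(\tau,2\tau)$.

*The drift is then constant.* For $t,u\in(\tau,2\tau)$,
$$\mathbb P\big(s_I(t)\ne s_I(u)\big)\le\mathbb Ef(t)+\mathbb Ef(u)+\mathbb P\big(q_I(t)q_I(u)\le0\big).$$
By the previous step the right side tends to zero in $L^1(dt\,du)$. The function $v\mapsto v\chi(v/\epsilon)$ is Lipschitz uniformly in $\epsilon$. Two applications of Lemma 1(a) give
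$$\mathbb E|\dot B^N_t-\dot B^N_u|^2\le C\,\mathbb E|x(s(t))-x(s(u))|^2\le C\,\mathbb P\big(s_I(t)\ne s_I(u)\big).$$
Thus $B$ is affine on $[\tau,2\tau]$, and its slope is known at time $3\tau/2$.

Given the past at that time, the increment of $M$ up to time $7\tau/4$ is a Brownian motion run for a time at least $c\tau/4$. It reaches any prescribed level with positive probability. On $\{|X_0|<\infty\}$ the process $X$ therefore has a zero in $(\tau,2\tau)$ with positive probability, a contradiction. ∎

## 7. The Volatility

### 7.1 Immediate Onset

Proposition 4, applied with $\tau/2$ and any $b'\in(0,1)$, gives
$$\mathbb E\min(\rho(t),1)\le2b'+C(b')\,\mathbb ED(t)\qquad(t\ge\tau).$$
Combine this with (6) and Proposition 5, taking $b'$ small. We find that, for admissible noise and any $q'(0)$,
$$\#\{i:|q_i(0)|\le1/b\}\ge bN\quad\Longrightarrow\quad\int_\tau^{2\tau}\mathbb ED(t)\,dt\ge c(\tau,b).\tag{20}$$

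**Theorem 1.** *Fix $\alpha,\gamma,P$, a number $b\in(0,1)$, and times $0\le t_1<t_2$. There is $c>0$ such that the following holds for all large $N$, all typical strategies and all admissible noise. If at least $bN$ initial scores lie in $[-1/b,1/b]$, then*
$$\int_{t_1}^{t_2}U(t)\,dt\ge c.$$

*Proof.* By (9) and Markov's inequality, with probability at least $\frac12$ at least $bN/2$ scores lie in a fixed bounded interval at time $t_1$. Restart the pair at $t_1$, and apply (20) with a smaller $b$ and $\tau=\min(1,(t_2-t_1)/2)$. Finally, (5) and (7) give
$$U(t)\ge c\,\mathbb ED(t)-CK_*^{-2},\tag{21}$$
which converts the bound on $D$ into one on $U$. ∎

### 7.2 Persistence at Long Times

At late times some traders freeze, and their scores drift away from the threshold. Lemma 1(c) prevents this from happening to almost all of them.

**Theorem 2.** *Fix $\alpha,\gamma,P$. There are $c,C>0$ such that, for all large $N$, all typical strategies, all admissible noise and all initial scores,*
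$$\int_0^tU(u)\,du\ \ge\ ct\ \ge\ \frac cC\int_0^t\sigma^2(u)\,du\qquad\text{whenever }\ t\ge C\Big(1+\frac1N\sum_i|q_i(0)|\Big).$$

*Proof.* The second inequality follows from (7). For the first, let $v(q)=|q|$ for $|q|\ge1$ and $v(q)=\frac12(1+q^2)$ otherwise. Define
$$V=\frac1N\sum_i\big[v(q_i)-m_i^*q_i\big]\ge0.$$
A potential of this form appears in the stationary measure of [6].

Let $n$ be the fraction of traders with $|q_i|\le2$. All jumps have size at most one, so Taylor's formula gives
$$\mathcal LV\le-\frac1N\sum_{i,\mu}\big(v'(q_i)-m_i^*\big)\xi_i^\mu x_\mu+\frac n2|x|^2.$$
We have $v'(q_i)=s_i$ except for a fraction at most $n+f$ of the traders. Also $N^{-1}\xi^{\mathsf T}(s-m^*)=x-x^*$, and $x\cdot(x-x^*)\ge\frac12(|x|^2-|x^*|^2)$. By Lemma 1(a) and (c),
$$\mathcal LV\le-x\cdot(x-x^*)+C\sqrt{n+f}\le-c+C(n+f).$$
Since $V\ge0$ and $V(0)\le1+2N^{-1}\sum_i|q_i(0)|$, there is $c_1\in(0,1)$ such that
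$$\int_0^t\mathbb E(n+f)\,du\ge c_1t$$
for $t$ in the stated range.

Put $b=c_1/2$. Restarting at time $u$ and using (20) with $\tau=1$, we get
$$\int_u^{u+2}\mathbb ED\ \ge\ c_2\,\mathbb P(n(u)\ge b)\ \ge\ c_2\big(\mathbb En(u)-b\big).$$
Integrate over $u\in[0,t]$ and use (6) for $f$. This gives
$$(1+2/c_2)\int_0^{t+2}\mathbb ED\ge c_1t/2.$$
The theorem follows from (21), after adjusting the constants. ∎

## 8. Exact Solution for the Opening Rounds

Before any information is repeated, the unexplained volatility can be calculated. In this section we count rounds $\ell=0,1,\dots$, take $q(0)=0$, and use multiplicative noise with fixed $\lambda<1$. We fix an information sequence with no repetition up to round $\ell$. For fixed $\ell$, such sequences have probability tending to one.

Averaged over the strategies, the bid in round $\ell$ then has unit variance. Let $U_N(\ell)$ be its variance over the decision noise alone, averaged over the strategies.

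**Theorem 3.** *In this setting $\lim_{\ell\to\infty}\lim_{N\to\infty}U_N(\ell)=u(\lambda)$, where $u(\lambda)$ is the unique solution in $[0,1]$ of*
$$u=\Phi_\lambda(u):=\frac{1-\lambda^2}2+\frac{\lambda^2}\pi\arccos(1-u).$$
*As $\lambda\uparrow1$, $u(\lambda)$ tends to the unique root in $(0,1]$ of $\cos\pi u=1-u$, which is $0.2102$ to four decimals.*

*Proof.* Each round uses a fresh column of the strategy matrices. Given the past and the present decisions, the bids of the two copies have mean zero, unit variance and covariance $1-D$. Thus $U_N(\ell)$ is the mean of $D$ in round $\ell$.

By induction on $\ell$, the pairs of bids converge jointly to a process $(Z_\ell,Z_\ell')$. Given its past, this pair is centred Gaussian with unit variances and covariance $1-d_\ell$, where
$$d_\ell=\frac{1-\lambda^2}2+\lambda^2\,\mathbb P_\xi\Big(\operatorname{sgn}\sum_{j<\ell}\xi^jZ_j\ne\operatorname{sgn}\sum_{j<\ell}\xi^jZ_j'\Big).$$
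The $\xi^j$ here are independent copies of an entry of $\xi$. The induction step uses the central limit theorem for the new bids, and the law of large numbers for the decisions and the frequencies of the vectors $(\xi_i^{\mu(j)})_{j<\ell}$. The discontinuity of the sign is harmless. Each of the sequences $(Z_j)$ and $(Z_j')$ is i.i.d. Gaussian, so a sum with some $\xi^j\ne0$ is almost surely nonzero.

Let $\bar d_\ell=\ell^{-1}\sum_{j<\ell}d_j$. Almost surely, by the martingale law of large numbers,
$$\frac1\ell\sum_{j<\ell}Z_j^2\to1,\qquad\frac1\ell\sum_{j<\ell}Z_j'^2\to1,\qquad\frac1\ell\sum_{j<\ell}Z_jZ_j'=1-\bar d_\ell+o(1).$$
Also $\max_{j<\ell}(Z_j^2+Z_j'^2)=o(\ell)$. Two standard Gaussians with correlation $r$ have different signs with probability $\pi^{-1}\arccos r$. Lindeberg's theorem in the variables $\xi^j$ therefore gives
$$d_\ell=\Phi_\lambda(\bar d_\ell)+o(1).$$

The function $\Phi_\lambda$ is nondecreasing and concave on $[0,1]$, with $\Phi_\lambda(0)>0$ and $\Phi_\lambda(1)=\frac12$. It thus has one fixed point $u(\lambda)$, and lies above the diagonal to its left and below it to its right. From
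$$\limsup\bar d_\ell\le\limsup d_\ell\le\Phi_\lambda(\limsup\bar d_\ell)$$
and the corresponding inequalities for $\liminf$, we get $d_\ell\to u(\lambda)$ almost surely. Bounded convergence gives the first claim.

Finally, $\Phi_1$ is strictly concave, with $\Phi_1(0)=0$ and infinite slope at zero. It has a unique positive fixed point, and crosses the diagonal there from above. Since $\Phi_\lambda\to\Phi_1$, the second claim follows. ∎

The noiseless game sits at the other fixed point of $\Phi_1$, namely $u=0$. Any multiplicative noise moves it away from there.

## 9. Relation Between the Present Results and Previous Work

### 9.1 The Diffusion Due to Decision Noise

The decision-noise part of the diffusion matrix in [7] measures the variance of a bid given the *present* scores. This variance is at most $4\mathbb E[f\,|\,q]$. For multiplicative noise $\mathbb Ef=(1-\lambda)/2$. For additive noise and $t\ge\tau/2$, (12) gives
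$$\mathbb Ef\le CK^{-1}\log K+K^2T^2.$$
In both cases the variance vanishes when $N\to\infty$ and the noise is removed.

Theorems 1 and 2 concern the variance given the *initial* scores and the information. They show that the entanglement of the two sources of randomness, noted in [7] for finite noise, survives the zero-noise limit. There is no conflict with the closed equations of [7], which describe a single copy. We have neither used nor proved those equations.

### 9.2 Approximations with Score-Independent Forcing

Take multiplicative noise, and consider any pair of solutions, with equal initial scores, of
$$dq=-\xi\big[x(\lambda\operatorname{sgn}q)\,dt+d\mathcal N+d\mathcal W\big].$$
Here $\mathcal N$ is an $\mathbb R^p$-valued process that represents the information and is common to both copies. The Brownian motion $\mathcal W$ represents the decision noise and is independent in the two copies. Its components have variance rates at most $(1-\lambda^2)/N$.

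The choice $\mathcal N=0$ retains only the decision noise, as in [5]. Dropping $\mathcal W$ as well gives deterministic equations of the type used in [4]. Taking $\mathcal N$ Brownian with a constant amplitude corresponds to the diffusion matrix of [6], with its noise attributed to the information.

In all these cases $\mathcal N$ cancels from $\Delta$. Write $\Delta=\xi g$, where $-g$ is the difference of the time-integrated brackets. Itô's formula gives
$$\frac d{dt}\mathbb E|g|^2\le-\frac{2\lambda}N\,\mathbb E\,\Delta\cdot(\operatorname{sgn}q-\operatorname{sgn}q')+2\alpha(1-\lambda^2)\le2\alpha(1-\lambda^2).$$
For typical strategies this yields $N^{-1}\mathbb E|\Delta(t)|^2\le C(1-\lambda^2)t$, which vanishes with the noise.

In the true game, by contrast,
$$\mathbb ED\le\mathbb Ef+\mathbb Ef'+\mathbb EQ_K+K^2N^{-1}\mathbb E|\Delta|^2,$$
where $f'$ is the fraction of mistakes in the second copy. Fix $K$ large and use (12). Under the hypothesis of (20), the integral $\int_\tau^{2\tau}N^{-1}\mathbb E|\Delta|^2dt$ then stays bounded away from zero as the admissible noise vanishes. The dependence of the information noise on the scores, retained in [7] and averaged out in [6], therefore has a qualitative consequence.

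### 9.3 Related Models

Comparing two copies of a disordered system is the method of damage spreading [14]. The square-root mechanism described in the Introduction is known from mean-field calculations for networks of binary neurons, where it gives an infinite Lyapunov exponent [15, 16]. Those calculations are the closest precedent we know, and we have borrowed the idea from them. The survival of randomness in a zero-noise limit is called spontaneous stochasticity in the theory of turbulent transport [17].

The update (2) resembles stochastic gradient descent with reused data, for which rigorous dynamical mean-field theories have recently been obtained [18, 19]. The analysis of [18] concerns smooth updates with bounded derivatives over a fixed time horizon, and rests on pathwise stability estimates. Our estimates are uniform in the sharpness of the decision rule and in time. They show that, in the MG, stability with respect to decision noise fails in the sharp limit.

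## 10. Discussion

We have shown that the external information fails to determine the on-line MG, even when the decision noise vanishes as $N\to\infty$ within the limits (3) and (4). The unexplained volatility appears without delay when a finite fraction of the initial scores is bounded. It persists at long times for every $\alpha$ and all initial scores, and thus on both sides of the phase transition. The proofs use neither a truncation of the Kramers–Moyal expansion nor an assumption of ergodicity.

Theorems 1 and 2 are lower bounds on time averages, with constants that we have not evaluated. The exact value in Theorem 3 applies only to the opening rounds. It remains open to calculate the unexplained fraction in the stationary state as a function of $\alpha$, which would require a two-copy version of the theory in [7]. We have also not treated noise below (3) and (4), where the most interesting case is a single mistake by a single trader.
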